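\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,tcolorbox}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{defn}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\NAG}{\texttt{NAG}-$\alpha$}
\newcommand{\MNAG}{\texttt{M-NAG}-$\alpha$}
\newcommand{\MFISTA}{\texttt{M-FISTA}-$\alpha$}
\allowdisplaybreaks

\begin{document}
\title{Rejected Steps Limit the Rate of Monotone Accelerated Algorithms with Power Momentum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fu and Shi introduced accelerated methods with an $\alpha$-th power momentum coefficient and a control parameter $r$. For $r>2\alpha$ they proved an eventual $O(1/k^{2\alpha})$ rate on strongly convex functions, both for \NAG{} and for its monotone variant \MNAG. We show that the two methods separate when strong convexity is dropped. For $r\ge 1+\min\{\alpha,1\}$ and step size $1/L$, the worst-case error of \MNAG{} and of its proximal version on convex problems has exact order $k^{-2\min\{\alpha,1\}}$. For $0<\alpha<1$, the lower bound $k^{-2\alpha}$ holds for every $r>0$, already in the plane. A single smooth convex function with a minimizer attains it up to a power of $\log k$, while the iterates escape to infinity. Since \NAG{} converges at the rate $O(1/k^2)$ whenever $\alpha+r\ge3$, the monotone safeguard can turn an optimal method into one that is slower than gradient descent. Finally, among the parameters $\alpha,r>0$ with Nesterov's classical friction $\alpha+r=3$, the monotone method has a dimension-free $O(1/k^2)$ guarantee if and only if $\alpha=1$, which is the rule of Beck and Teboulle.
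\end{abstract}

\section{Introduction}\label{sec:intro}

Many large problems in learning and imaging are solved by first-order methods applied to
\[
\min_{x\in\R^d} f(x),
\]
where $f$ is convex and has an $L$-Lipschitz gradient. Gradient descent reduces the error at the rate $O(1/k)$. Nesterov's accelerated gradient method (\texttt{NAG})~\cite{Nes83} and its proximal form \texttt{FISTA}~\cite{BT09a} achieve $O(1/k^2)$, but their function values may oscillate. Beck and Teboulle~\cite{BT09b} removed the oscillation by rejecting every trial point that increases the objective, and showed that the $O(1/k^2)$ guarantee survives.

Fu and Shi~\cite{FS25} placed these algorithms in a family with two parameters $\alpha,r>0$. Write $B_k=k^\alpha+rk^{\alpha-1}$. Starting from $x_0=y_0$, their monotone method \MNAG{} with step size $s$ is
\begin{equation}\label{eq:alg}
\left\{\begin{aligned}
&z_k=y_k-s\nabla f(y_k),\\
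&x_{k+1}=\begin{cases}z_k,& f(z_k)\le f(x_k)\quad\text{(step $k$ is \emph{accepted})},\\
x_k,& f(z_k)>f(x_k)\quad\text{(step $k$ is \emph{rejected})},\end{cases}\\
&y_{k+1}=x_{k+1}+\frac{k^\alpha}{B_{k+1}}(x_{k+1}-x_k)+\frac{B_k}{B_{k+1}}(z_k-x_{k+1}).
\end{aligned}\right.
\end{equation}
For $s\le1/L$, step $0$ is always accepted, and we read the last line at $k=0$ as $y_1=x_1$. Accepting every step gives the non-monotone method \NAG. For $\mu$-strongly convex $f$, $s\le 1/L$ and $r>2\alpha$, it is proved in~\cite{FS25} that both methods eventually converge at the rate $O(1/k^{2\alpha})$. When $\alpha\ne1$, that proof takes effect only once certain terms proportional to $\mu s$ dominate, so its starting index depends on $\mu s$. The authors observe that their argument breaks down for convex functions, and they propose weaker assumptions as a direction for research. We address the following questions.
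\begin{tcolorbox}
\begin{itemize}
\item Does the rate $O(1/k^{2\alpha})$ hold without strong convexity, and can a larger $r$ improve it?
\item Does the monotone method keep the guarantee of the method that it safeguards?
\end{itemize}
\end{tcolorbox}

\subsection{Motivation: two frictions in one algorithm}

Let $v_k=y_k-x_k$ and $d_k=z_k-x_k$. The last line of~\eqref{eq:alg} says that
\begin{equation}\label{eq:friction}
v_{k+1}=\begin{cases}
\dfrac{k^\alpha}{B_{k+1}}\,d_k=\Big(1-\dfrac{\alpha+r}{k}+O(k^{-2})\Big)d_k,&\text{if step $k$ is accepted},\\[3mm]
\dfrac{B_k}{B_{k+1}}\,d_k=\Big(1-\dfrac{\alpha}{k}+O(k^{-2})\Big)d_k,&\text{if step $k$ is rejected}.
\end{cases}
\end{equation}
To leading order, \NAG{} depends only on the friction $\alpha+r$. The monotone method has a second friction, $\alpha$, on which $r$ has no effect. If almost all steps are rejected, the momentum may decay as slowly as $k^{-\alpha}$, which suggests an error of order $k^{-2\alpha}$.

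The difficulty is to sustain this behavior on a convex function. One long run of rejections requires a slope of order $k^{-1-\alpha}$. At bounded distance from a minimizer, such a slope supports an error of order $k^{-1-\alpha}$ only. Our example therefore drives the iterates away from their starting point while their function values decrease.

\subsection{Overview of contributions}

We measure the worst case of \MNAG{} at the critical step size $s=1/L$ by
\[
\W_N(\alpha,r)=\sup\frac{f(x_N)-f(x^\star)}{L\|x_0-x^\star\|^2}.
\]
The supremum is over all dimensions, all convex $f$ with an $L$-Lipschitz gradient and a minimizer $x^\star$, and all $x_0\ne x^\star$.

\begin{itemize}
\item[(\textbf{I})] \textbf{Upper bounds without strong convexity.} If $r\ge1+\min\{\alpha,1\}$, then $\W_N=O(N^{-2\min\{\alpha,1\}})$, and the same bound holds for composite problems (Theorems~\ref{thm:upper-small} and~\ref{thm:upper-large}). The condition covers the choice $r=2\alpha+1$ used in the experiments of~\cite{FS25}.

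\item[(\textbf{II})] \textbf{The exponent $2\alpha$ cannot be improved.} If $0<\alpha<1$, then $\W_N\ge c(\alpha,r)N^{-2\alpha}$ for every $r>0$, with examples in the plane. On one fixed planar function the error is at least $ck^{-2\alpha}/\log^8(k+1)$ for all $k\ge1$, and $\|x_k\|\to\infty$ (Theorem~\ref{thm:lower}). The bounds in (I) are of exact order (Corollary~\ref{cor:exact}). For instance, when $\alpha=1/10$ and $r=3$, the safeguard changes the worst-case order from $N^{-2}$ to $N^{-1/5}$.

\item[(\textbf{III})] \textbf{Stronger damping of rejected steps can also fail.} If $1<\alpha<3$ and $\alpha+r$ is close enough to $3$, then $N^2\W_N\to\infty$ (Theorem~\ref{thm:rigid}). These examples use growing dimension. Hence, on the segment $\alpha+r=3$, we have $\W_N=O(N^{-2})$ only at $\alpha=1$.
\end{itemize}
Within the range $r>2\alpha$ of~\cite{FS25}, the order of $\W_N$ is thereby determined except when $2\alpha<r<1+\alpha$. There we prove the lower bound but no matching upper bound.

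\subsection{Related works and organization}

The closest work is~\cite{FS25}, whose mixed energy is the starting point of Section~\ref{sec:small}. The case $\alpha=1$, $r\ge2$ of (I) is the classical guarantee for monotone \texttt{FISTA}~\cite{BT09b}. That method was studied further, with or without minimizers, by Bauschke, Bui and Wang~\cite{BBW18}, and under strong convexity by Fu and Shi~\cite{FS24} and by Wang and Peypouquet~\cite{WP25}. Linear convergence of the classical non-monotone methods on strongly convex functions is due to Li, Shi and Yuan~\cite{LSY24} and to Bao, Chen and Li~\cite{BCL23}; the latter includes $s=1/L$. Linear rates of this kind degenerate as $\mu\to0$, and our lower bounds do not conflict with them. On convex problems, the $O(1/k^2)$ rate for non-monotone methods with friction at least $3$ is well understood; see Su, Boyd and Cand\`es~\cite{SBC16} and, for general coefficients, Attouch and Cabot~\cite{AC18}. We know of no earlier analysis of \MNAG{} on general convex functions with $\alpha\ne1$.

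Several recent examples concern other limits of acceleration. Yang et al.~\cite{Yang26} exclude any universal improvement of the $o(1/k^2)$ rate of the Chambolle--Dossal scheme. Bao, Chen, Li and Sun~\cite{BCLS26} construct functions on which gradient restart never occurs. The preprint~\cite{Non26} adds walls inductively to obtain an escaping trajectory of Nesterov's differential equation with friction between $1$ and $3$. Our escape has a different cause, since it occurs for arbitrarily large $\alpha+r$. The strategy of prescribing the iterates and then fitting a function to them comes from performance estimation~\cite{DT14,THG17}.

Section~\ref{sec:prelim} collects the basic tools. Section~\ref{sec:upper} proves the upper bounds, and Section~\ref{sec:lower} constructs the planar examples. Section~\ref{sec:rigid} treats the classical friction, and Section~\ref{sec:conclusion} lists the remaining questions.

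\section{Preliminaries}\label{sec:prelim}

Let $\mathcal F^1_L(\R^d)$ be the class of convex functions with an $L$-Lipschitz gradient. For the upper bounds we allow a composite objective $\Phi=f+g$ with a minimizer $x^\star$, where $f\in\mathcal F^1_L(\R^d)$ and $g$ is continuous and convex. The method \MFISTA{} is~\eqref{eq:alg} with $z_k=\operatorname{prox}_{sg}(y_k-s\nabla f(y_k))$ and with $\Phi$ in the comparison.\footnote{The comparison is printed with $f$ in~\cite{FS25}. As in~\cite{BT09b}, we compare the full objective.} It reduces to \MNAG{} when $g=0$.

Multiplying the objective by $s\le 1/L$, we assume in all proofs that $s=1$ and $f\in\mathcal F^1_1$. Put $G_k=y_k-z_k$. The fundamental inequality~\cite[Lemma 2.3]{BT09a} states that, for every $x$,
\begin{equation}\label{eq:fund}
\Phi(z_k)-\Phi(x)\le\ip{G_k}{y_k-x}-\tfrac12\|G_k\|^2=\tfrac12\|y_k-x\|^2-\tfrac12\|z_k-x\|^2 .
\end{equation}
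We also have $\Phi(x_{k+1})\le\Phi(z_k)$. For $k\ge1$, the scaled momentum $w_k=B_kv_k$ satisfies $w_1=0$ and
\begin{equation}\label{eq:w}
B_kd_k=w_k-B_kG_k,\qquad
w_{k+1}=\begin{cases}\frac{k}{k+r}B_kd_k,&\text{if step $k$ is accepted},\\ B_kd_k,&\text{if step $k$ is rejected}.\end{cases}
\end{equation}

Our examples are Moreau envelopes $f(x)=\min_z\{h(z)+\frac12\|x-z\|^2\}$ of finite convex functions $h$. Such an $f$ lies in $\mathcal F^1_1$ and has the same minimum and minimizers as $h$. Its gradient is $\nabla f(x)=x-\operatorname{prox}_h(x)\in\partial h(\operatorname{prox}_h(x))$. The following lemma is a form of smooth convex interpolation~\cite{THG17}.

\begin{lemma}\label{lem:interp}
Let $\ell_i$ be affine functions with gradients $p_i$, suppose that $h=\sup_i(\ell_i+\frac12\|p_i\|^2)$ is finite, and let $f$ be its Moreau envelope. If $\ell_j(x)\ge\ell_i(x)+\frac12\|p_i-p_j\|^2$ for all $i$, then $f(x)=\ell_j(x)$ and $\nabla f(x)=p_j$.
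\end{lemma}
\begin{proof}
At $z=x-p_j$ we have $\ell_i(z)+\frac12\|p_i\|^2=\ell_i(x)+\frac12\|p_i-p_j\|^2-\frac12\|p_j\|^2$, which is largest for $i=j$. Thus $p_j\in\partial h(z)$, so $z=\operatorname{prox}_h(x)$ and $f(x)=h(z)+\frac12\|p_j\|^2=\ell_j(x)$.
\end{proof}

Positive constants $c,C$ may change from line to line. Unless stated otherwise they depend only on $\alpha$ and $r$. We write $u\asymp v$ for $cv\le u\le Cv$.

\section{Lyapunov analysis without strong convexity}\label{sec:upper}

In the proofs of this section, $x^\star=0$, $\Phi(x^\star)=0$, $R=\|x_0\|$ and $\delta_k=\Phi(x_k)$. Taking $x=0$ in~\eqref{eq:fund} gives $\|z_k\|\le\|y_k\|$ and $\delta_{k+1}\le\frac12\|y_k\|^2$. In particular, $\|x_1\|\le R$. Moreover, for $1\le k\le K(\alpha,r)$, with any fixed $K(\alpha,r)$, we have $\|x_k\|+\|y_k\|\le CR$ and $\delta_k\le CR^2$.

\subsection{The $O(1/k^{2\alpha})$ rate for $\alpha\le1$}\label{sec:small}

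The mixed energy of~\cite{FS25} produces a cross term that is absorbed there by strong convexity. We control it by testing every past gradient against the current iterate.

\begin{theorem}\label{thm:upper-small}
Let $0<\alpha\le1$, $r\ge1+\alpha$ and $0<s\le1/L$. Then \MFISTA{} satisfies
\[
\Phi(x_k)-\Phi(x^\star)\le\frac{C(\alpha,r)\,\|x_0-x^\star\|^2}{s\,k^{2\alpha}},\qquad k\ge1 .
\]
\end{theorem}

\begin{proof}
Let $b_k=rk^{\alpha-1}$ and $\Delta_k=b_k-b_{k+1}\ge0$. For $k\ge1$ define
\[
U_k=w_k+b_kx_k=B_ky_k-k^\alpha x_k,\qquad \widetilde U_k=U_k-B_kG_k,\qquad
\E(k)=B_k^2\delta_{k+1}+\tfrac12\|\widetilde U_k\|^2 .
\]
In both cases of~\eqref{eq:w} we have $\widetilde U_k=w_{k+1}+b_kx_{k+1}$, and hence
\begin{equation}\label{eq:U}
U_{k+1}=\widetilde U_k-\Delta_kx_{k+1}.
\end{equation}

\noindent(1) \textbf{The gradient step.} Set $D_k=\ip{G_k}{y_k}-\frac12\|G_k\|^2-\delta_{k+1}$. By~\eqref{eq:fund},
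\begin{equation}\label{eq:minorant}
\ip{G_k}{x}\le\Phi(x)+D_k\quad\text{for all }x,
\end{equation}
and $x=0$ shows that $D_k\ge0$. Expanding the squares gives
\[
\tfrac12\|U_k\|^2-\tfrac12\|\widetilde U_k\|^2=B_k^2(D_k+\delta_{k+1})-k^\alpha B_k\ip{G_k}{x_k}.
\]
With~\eqref{eq:minorant} at $x=x_k$, this yields
\begin{equation}\label{eq:step1}
\E(k)+b_kB_kD_k\le k^\alpha B_k\delta_k+\tfrac12\|U_k\|^2 .
\end{equation}

\noindent(2) \textbf{The cross term.} Fix the pattern of accepted steps and regard the $G_i$ as symbols. By~\eqref{eq:w}, both $w_{k+1}$ and $x_{k+1}-x_1$ are combinations of $-G_1,\dots,-G_k$ with nonnegative coefficients. By~\eqref{eq:U}, the coefficient of $-G_i$ equals $B_i$ in $\widetilde U_i$ and can only decrease afterwards. Therefore
\[
U_{k+1}=b_{k+1}x_1-\sum_{i=1}^k\omega_{k,i}G_i,\qquad 0\le\omega_{k,i}\le B_i .
\]
Using~\eqref{eq:U}, and then~\eqref{eq:minorant} for each $G_i$ at the point $x_{k+1}$, we obtain
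\begin{equation}\label{eq:step2}
\tfrac12\|U_{k+1}\|^2-\tfrac12\|\widetilde U_k\|^2\le-\Delta_k\ip{U_{k+1}}{x_{k+1}}
\le\Delta_k\Big(Rb_k\|x_{k+1}\|+\sum_{i=1}^kB_i(\delta_{k+1}+D_i)\Big).
\end{equation}

\noindent(3) \textbf{Summation.} Add~\eqref{eq:step1} for $k\le N$ and~\eqref{eq:step2} for $k<N$. After moving the $D_i$ to the right, the coefficient of $B_iD_i$ is $\sum_{k=i}^{N-1}\Delta_k-b_i=-b_N<0$. Hence
\begin{equation}\label{eq:sum}
\E(N)\le CR^2+\sum_{k<N}\chi_k\delta_{k+1}+R\sum_{k<N}\Delta_kb_k\|x_{k+1}\|,
\end{equation}
where
\[
\chi_k=(k+1)^\alpha B_{k+1}-B_k^2+\Delta_k\sum_{i=1}^kB_i
=\Big(2\alpha-r+\frac{r(1-\alpha)}{1+\alpha}\Big)k^{2\alpha-1}+O(k^{2\alpha-2}).
\]
The leading coefficient equals $2\alpha\big(1-\frac r{1+\alpha}\big)\le0$. Thus $\chi_k\delta_{k+1}\le Ck^{-2}\E(k)$.

\smallskip\noindent(4) \textbf{Closing the estimate.} Let $M_N=\max\{\frac12r^2R^2,\E(1),\dots,\E(N)\}$. At an accepted step,
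\[
b_kx_{k+1}=\frac{k^\alpha}{B_k}\,b_kx_k+\frac{b_k}{B_k}\,\widetilde U_k
\]
is a convex combination. At a rejected step $x_{k+1}=x_k$. Since $b_k$ is nonincreasing, induction gives $b_k\|x_{k+1}\|\le\sqrt{2M_k}$. As $\sum_k\Delta_k\le r$, inequality~\eqref{eq:sum} implies
\[
M_N\le CR^2+C\sum_{k<N}k^{-2}M_k+rR\sqrt{2M_N}.
\]
The last term is at most $\frac12M_N+r^2R^2$. The discrete Gr\"onwall inequality now gives $M_N\le CR^2$, and so $\delta_{N+1}\le CR^2/B_N^2$.
\end{proof}

\subsection{The $O(1/k^2)$ rate for $\alpha\ge1$}

For $\alpha\ge1$ we use the usual energy for friction $\alpha+r$. A rejection may increase it, but to leading order only toward $\frac12\|x_k-x^\star\|^2$. We therefore track the maximum of the two.

\begin{theorem}\label{thm:upper-large}
Let $\alpha\ge1$, $r\ge2$ and $0<s\le1/L$. Then \MFISTA{} satisfies
\[
\Phi(x_k)-\Phi(x^\star)\le\frac{C(\alpha,r)\,\|x_0-x^\star\|^2}{s\,k^{2}},\qquad k\ge1,
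\]
and its iterates are bounded.
\end{theorem}

\begin{proof}
Put $\tau_k=k/(\alpha+r-1)$ and $u_k=x_k+\tau_kd_k$, and consider $k\ge2(\alpha+r)$. Inequality~\eqref{eq:fund} at $x=(1-1/\tau_k)x_k$, together with convexity, gives
\[
\tau_k^2\delta_{k+1}+\tfrac12\|u_k\|^2\le\E(k):=\tau_k(\tau_k-1)\delta_k+\tfrac12\|x_k+\tau_kv_k\|^2 .
\]
Let $M_k=\max\{\E(k),\frac12\|x_k\|^2\}$. The point $x_{k+1}$ lies between $x_k$ and $u_k$, so $\frac12\|x_{k+1}\|^2\le M_k$. Set $\theta_k=1$ at an accepted step and $\theta_k=1-(\alpha-1)/k\in[0,1]$ at a rejected step. By~\eqref{eq:friction} and $r\ge2$,
\begin{align*}
x_{k+1}+\tau_{k+1}v_{k+1}&=x_{k+1}+\big(\theta_k+O(k^{-2})\big)(u_k-x_{k+1}),\\
\frac{\tau_{k+1}(\tau_{k+1}-1)}{\tau_k^2}&=1-\frac{\alpha+r-3}{k}+O(k^{-2})\le\theta_k+O(k^{-2}).
\end{align*}
Convexity of the squared norm yields
\[
\E(k+1)\le\theta_k\E(k)+(1-\theta_k)\tfrac12\|x_{k+1}\|^2+Ck^{-2}M_k .
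\]
Therefore $M_{k+1}\le(1+Ck^{-2})M_k$, and $M_k\le CR^2$.
\end{proof}

\begin{remark}\label{rem:nag}
For \NAG{} we may take $\theta_k\equiv1$, and the proof then needs only $\alpha+r\ge3$. This recovers the familiar $O(1/k^2)$ rate and the boundedness of the iterates, also when $\alpha<1$.
\end{remark}

\section{An $\Omega(1/k^{2\alpha})$ lower bound in the plane}\label{sec:lower}

In this section $0<\alpha<1$ and $r>0$. On each dyadic time interval, the iterate meets a gentle affine wall at a small angle. It stays there for almost the whole interval while the wall turns its momentum, and then moves along the wall for a short time. The turning angles and the fractions of accepted steps are summable, so the scaled momentum $w_k$ stays bounded away from zero.

\subsection{Construction of the function}

Let $(a_j)_{j\ge1}$ be a positive sequence with
\begin{equation}\label{eq:aj}
a_1=1,\qquad 2^{-\alpha/4}\le a_{j+1}/a_j\le2^{\alpha/4},\qquad\sum_ja_j\le A .
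\end{equation}
Let $\varepsilon$ be the reciprocal of an integer, sufficiently small in terms of $\alpha,r,A$. In this subsection constants may depend on $A$, but not on $\varepsilon$ or $j$. Put $T_0=0$ and, for $j\ge1$,
\[
\varepsilon_j=\varepsilon a_j,\quad T_j=2^{j-1}\varepsilon^{-2},\quad m_j=\lfloor\varepsilon_jT_j\rfloor,\quad S_j=T_{j+1}-m_j,\quad\lambda_j=\varepsilon_jT_j^{-1-\alpha}.
\]
Then $1/\varepsilon\le m_j\le T_j/2$. \emph{Stage $j$} consists of the steps $T_j\le k<T_{j+1}$.

\medskip\noindent(\textbf{I}) \textbf{The trajectory.} We start at $x_0=0$ and prescribe the gradient and the outcome of every step. In stage $j$ the gradient is $G_k=p_j:=\lambda_jn_j$, where $n_j$ is a unit vector.

In stage $0$, take $n_0=(-1,0)$ and accept every step. Choose $\lambda_0$ so that $w_{T_1}=(1,0)$. By~\eqref{eq:w}, $\lambda_0\asymp T_1^{-1-\alpha}$. Hence $\lambda_0>\lambda_1>\lambda_2>\cdots$ and $\|x_{T_1}-x_0\|\le CT_1^{1-\alpha}$.

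In stage $j\ge1$, accept step $T_j$, reject the steps $T_j<k<S_j$, and accept the last $m_j$ steps. Let $\psi_j$ be the polar angle of $w_{T_j}$, and suppose inductively that $\frac12\le\|w_{T_j}\|\le2$. Take $n_j=(\sin\phi_j,-\cos\phi_j)$, so that
\begin{equation}\label{eq:angle}
\ip{n_j}{d}=\|d\|\sin(\phi_j-\psi)\quad\text{for a vector $d$ with polar angle $\psi$}.
\end{equation}
The angle $\phi_j\in(\psi_j,\psi_j+\pi/2)$ is determined by
\[
\ip{n_j}{w_{T_j}}=\lambda_j\Big[B_{T_j}+\frac{T_j+r}{T_j}\Big(\sum_{T_j<k<S_j}B_k+\frac12B_{S_j}\Big)\Big].
\]
The right side is of order $\varepsilon_j$, so $\phi_j$ exists and $\phi_j-\psi_j\asymp\varepsilon_j$. By~\eqref{eq:w}, this choice gives $\ip{n_j}{w_{S_j}}=\frac12\lambda_jB_{S_j}$. The product of the factors $k/(k+r)$ over the accepted steps of the stage lies in $[e^{-2r\varepsilon_j},1]$. Consequently
\begin{equation}\label{eq:signs}
\ip{n_j}{d_k}>0\quad(T_j\le k<S_j),\qquad
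-\ip{n_j}{d_{S_j+i}}\asymp(i+1)\lambda_j\quad(0\le i<m_j).
\end{equation}

Throughout the stage, the component of $w_k$ along $n_j$ is $O(\varepsilon_j)$, and its component along $(\cos\phi_j,\sin\phi_j)$ changes only by the factors just mentioned. Each gradient turns the momentum counterclockwise. Thus
\[
\|w_{T_{j+1}}\|=(1+O(\varepsilon_j))\|w_{T_j}\|,\qquad\psi_j<\phi_j<\psi_{j+1}\le\psi_j+C\varepsilon_j .
\]
Since $\sum_j\varepsilon_j\le A\varepsilon$, the induction continues and all these angles lie in $[0,\pi/8]$. In stage $j\ge1$, the vector $d_k$ has polar angle in $[\psi_j,\psi_{j+1}]$ and norm $\|d_k\|\asymp T_j^{-\alpha}$. We record three consequences:
\begin{align}
\ip{n_i}{d_k}&>0&&(i\ge1,\ k\le T_i),\label{eq:F1}\\
\ip{p_i}{d_k}&\le\ip{p_l}{d_k}&&(0\le i\le l,\ k\ge T_{i+1}),\label{eq:F2}\\
\ip{p_{j-1}}{d_{T_j}}&\le-8\lambda_{j-1}^2&&(j\ge1).\label{eq:F3}
\end{align}
The first follows from~\eqref{eq:angle} and~\eqref{eq:signs}. For the second, let $\psi$ be the angle of $d_k$. If $i\ge1$, then $\sin(\psi-\phi_i)\ge\max\{0,\sin(\psi-\phi_l)\}$ and $\lambda_i\ge\lambda_l$. If $i=0<l$, the same holds with $\cos\psi$ on the left. For the third, \eqref{eq:friction} and~\eqref{eq:signs} give $\ip{p_{j-1}}{v_{T_j}}\le-cm_{j-1}\lambda_{j-1}^2$. This also holds for $j=1$, with $m_0=T_1$. Now use $d_{T_j}=v_{T_j}-p_j$ and $m_{j-1}\ge1/\varepsilon$.

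\medskip\noindent(\textbf{II}) \textbf{The function values.} For $j\ge1$ write $q_j=z_{T_j}$. Define affine functions $\ell_j$ with gradients $p_j$, up to one common additive constant, by
\[
H_j:=\ell_j(q_j)=\ell_{j-1}(x_{T_j})-4\lambda_{j-1}^2,\qquad j\ge1 .
\]
Put $F_0=\ell_0(x_0)$. For $k$ in stage $j$, put $Z_k=\ell_j(z_k)$ and $F_{k+1}=\ell_j(x_{k+1})$. These will be the values $f(z_k)$ and $f(x_{k+1})$. We have
\begin{equation}\label{eq:tests}
Z_k-F_k=\begin{cases}-4\lambda_{j-1}^2,&k=T_j,\ j\ge1,\\ \ip{p_j}{d_k},&\text{otherwise}.\end{cases}
\end{equation}
By~\eqref{eq:signs}, this is negative at the prescribed acceptances and positive at the prescribed rejections. In particular, $F_k$ is nonincreasing and $Z_k\ge F_{k+1}$. Moreover,
\[
H_j-H_{j+1}\asymp m_j^2\lambda_j^2\asymp\varepsilon_j^4T_j^{-2\alpha}.
\]
By~\eqref{eq:aj}, the ratio of consecutive terms on the right is at most $2^{-\alpha}$. We may therefore fix the additive constant so that $F_k\to0$, and then
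\begin{equation}\label{eq:H}
H_j\asymp\varepsilon_j^4T_j^{-2\alpha}.
\end{equation}
We also include the function $\ell_\infty\equiv0$, with $p_\infty=0$ and $\lambda_\infty=0$.

\medskip\noindent(\textbf{III}) \textbf{Compatibility of the pieces.} We claim that, for $k$ in stage $j$ and all $i\ne j$,
\begin{equation}\label{eq:margin}
Z_k\ge\ell_i(z_k)+4\max\{\lambda_i,\lambda_j\}^2 .
\end{equation}

Suppose first that $i>j$. We have $Z_k\ge F_{T_{j+1}}=H_{j+1}+4\lambda_j^2$, which settles $i=\infty$. For finite $i$ we have $H_{j+1}\ge\ell_i(q_i)$, so it suffices to show that $\ip{n_i}{q_i-z_k}\ge0$. If step $k$ is accepted, then $q_i-z_k$ is the sum of the accepted $d_l$ with $k<l\le T_i$, and~\eqref{eq:F1} applies. If step $k$ is rejected, we must subtract $d_k$ from this sum. The sum then contains the last $m_j$ steps of stage $j$, and so
\[
\ip{n_i}{q_i-z_k}\ge T_j^{-\alpha}\big[cm_j(\phi_i-\psi_{j+1})-C(\phi_i-\psi_j)\big].
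\]
This is positive, because $\phi_i-\psi_{j+1}\ge c\varepsilon_{j+1}\ge c(\psi_{j+1}-\psi_j)$ and $m_j\ge1/\varepsilon$.

Suppose next that $i<j$. For every $k\ge T_{i+1}$, write
\[
Z_k-\ell_i(z_k)=\big(F_k-\ell_i(x_k)\big)+\big(Z_k-F_k-\ip{p_i}{d_k}\big).
\]
The second bracket is nonnegative by~\eqref{eq:F2}--\eqref{eq:tests}. At the accepted step $k=T_{i+1}$ it is at least $4\lambda_i^2$, and the first bracket is zero. By induction, the first bracket is at least $4\lambda_i^2$ at all later steps. This proves~\eqref{eq:margin}.

\medskip\noindent(\textbf{IV}) \textbf{A minimizer near the starting point.} Let $x^\star=q_1+T_1^{1-\alpha}(1,1)$. For $j\ge1$ we have $\ip{n_j}{(1,1)}\le-\frac12$, and hence
\[
\ell_j(x^\star)\le H_j-\lambda_j\ip{n_j}{q_j-q_1}-\tfrac12\lambda_jT_1^{1-\alpha}\le H_j-c\varepsilon_j^3T_j^{-2\alpha}.
\]
For $j=1$ the last inequality uses the third term. For $j\ge2$ it uses~\eqref{eq:F1} and the last $m_{j-1}$ steps of stage $j-1$, which give $\ip{n_j}{q_j-q_1}\ge cm_{j-1}\varepsilon_jT_j^{-\alpha}$. Since $H_j+\frac12\lambda_j^2\le C\varepsilon_j^4T_j^{-2\alpha}$ and $\varepsilon_j\le A\varepsilon$, we conclude that $\ell_j(x^\star)+\frac12\lambda_j^2\le0$. The same holds for $j=0$, because~\eqref{eq:margin} gives
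\[
\ell_0(x^\star)+\tfrac12\lambda_0^2\le H_1-\lambda_0T_1^{1-\alpha}\le(C\varepsilon^4-c)T_1^{-2\alpha}.
\]
Therefore $h=\sup_{0\le j\le\infty}(\ell_j+\frac12\lambda_j^2)$ is nonnegative and vanishes at $x^\star$. It is finite, since the slopes are bounded. Its Moreau envelope $f$ has minimum $f(x^\star)=0$.

Passing from $z_k$ to $y_k=z_k+p_j$ changes $\ell_j-\ell_i$ by at most $2\max\{\lambda_i,\lambda_j\}^2$, and this number also bounds $\frac12\|p_i-p_j\|^2$. By~\eqref{eq:margin}, Lemma~\ref{lem:interp} applies at both $y_k$ and $z_k$. Thus $\nabla f(y_k)=p_j$, $f(z_k)=Z_k$ and $f(x_k)=F_k$. By~\eqref{eq:tests}, \MNAG{} on $f$ generates exactly the prescribed trajectory.

\subsection{Sharpness of the exponent}

\begin{theorem}\label{thm:lower}
Let $0<\alpha<1$, $r>0$ and $s=1/L$. There is $c=c(\alpha,r)>0$ such that the following statements hold for \MNAG.
\begin{itemize}
\item[(a)] For every $N\ge1$ there are $f\in\mathcal F^1_L(\R^2)$, a minimizer $x^\star$ and $x_0\ne x^\star$ with
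\[
f(x_N)-f(x^\star)\ge\frac{cL\|x_0-x^\star\|^2}{N^{2\alpha}} .
\]
The function can be taken strongly convex, with a modulus that depends on $N$.
\item[(b)] There are $f\in\mathcal F^1_L(\R^2)$, a minimizer $x^\star$ and $x_0\ne x^\star$ such that $\|x_k\|\to\infty$ and
\[
f(x_k)-f(x^\star)\ge\frac{cL\|x_0-x^\star\|^2}{k^{2\alpha}\log^8(k+1)}\qquad\text{for all }k\ge1 .
\]
\end{itemize}
\end{theorem}

\begin{proof}
Fix $\varepsilon=\varepsilon(\alpha,r,A)$ in the construction, and now allow constants to depend on it. Then $\|x_0-x^\star\|\le C$. For $k\ge1$ in stage $j-1$, estimate~\eqref{eq:H} gives
\[
f(x_k)\ge H_j\ge c\,a_j^4\,k^{-2\alpha}.
\]

For (a), let $N$ lie in stage $J-1$. Take $a_j=\max\{\rho^{j-1},\rho^{|j-J|}\}$ with $\rho=2^{-\alpha/4}$. Then $a_J=1$, and~\eqref{eq:aj} holds with $A=3/(1-\rho)$, independently of $N$. All comparisons in~\eqref{eq:tests} are strict. Hence the first $N$ iterates for $(1-\mu)f+\frac\mu2\|\cdot-x^\star\|^2$ converge to those for $f$ as $\mu\downarrow0$. This gives the strongly convex version after halving $c$.

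For (b), take $a_j=(1+\alpha(j-1)/16)^{-2}$. It satisfies~\eqref{eq:aj}, because $e^{-\alpha/8}\ge2^{-\alpha/4}$. In stage $j-1$ we have $j\le C\log(k+1)$, which proves the bound. The first coordinate of $x_k$ never decreases, and in stage $j$ it increases by at least $cm_jT_j^{-\alpha}\ge ca_jT_j^{1-\alpha}\to\infty$.
\end{proof}

Since $f(y_k)\ge f(z_k)\ge f(x_{k+1})$, reporting the best point ever evaluated does not help. When $\alpha+r\ge3$, Remark~\ref{rem:nag} shows that \NAG{} has bounded iterates and error $O(1/k^2)$ on the function in (b). When $\alpha<\frac12$, gradient descent also has a better rate than \MNAG{} on that function.

\begin{corollary}\label{cor:exact}
If $r\ge1+\min\{\alpha,1\}$, then $\W_N(\alpha,r)\asymp N^{-2\min\{\alpha,1\}}$. The same order holds for \MFISTA{} with $s=1/L$ on convex composite problems. If $r>2\alpha$, then $\W_N=O(N^{-2})$ if and only if $\alpha\ge1$.
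\end{corollary}
\begin{proof}
Only the lower bound for $\alpha\ge1$ remains, and the usual Huber example~\cite{DT14} provides it. Let $f$ be the Moreau envelope of $\lambda|x|$, with $\lambda=1/(2N(N+1))$, and let $x_0=1$. While the iterates remain in $[\lambda,\infty)$, every step is accepted and $|d_k|\le(k+1)\lambda$. Hence $x_N\ge\frac34$ and $f(x_N)\ge\lambda/2$.
\end{proof}

\section{Loss of the $O(1/k^2)$ rate at the classical friction}\label{sec:rigid}

We now take $1<\alpha<3$, with $\gamma:=\alpha+r$ close to $3$. We show that one well-timed run of rejections can increase the distance to a minimizer by a fixed factor, and that this can be repeated in new dimensions. The construction is made in a continuous model and then transferred to the algorithm.

\subsection{A piecewise model of the algorithm}

Let $\mathcal P\subset\R^d$ be a finite set containing $0$, and let $h(x)=\max_{p\in\mathcal P}\ip px$. The origin minimizes $h$. A vector $p$ is \emph{active} at $x$ if it attains the maximum.

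\begin{defn}[Regular path]\label{def:path}
A regular path is a continuous pair $(X,V)$ on $[0,\infty)$ with $V(0)=0$, made of finitely many arcs. Each arc has a label $p\in\mathcal P$ and is of one of two kinds:
\begin{equation}\label{eq:ode}
\text{moving: }\ \dot X=V,\ \ \dot V=-\frac\gamma tV-p;\qquad\quad
\text{frozen: }\ \dot X=0,\ \ \dot V=-\frac\alpha tV-p .
\end{equation}
We require the following.
\begin{itemize}
\item[(i)] The first arc is moving and has a nonzero label. At $t=0$, and in the interior of each moving arc, the label is the only active vector.
\item[(ii)] Each moving arc except the last ends at a \emph{switch}. There exactly two vectors are active, its label $p^-$ and the next label $p$, and $\ip{p^-}{V}<\min\{0,\ip pV\}$. Either $p=0$ or $\ip pV<0$, and the next arc is moving; or $\ip pV>0$, and the next arc is frozen.
\item[(iii)] A frozen arc ends when $\ip pV$ reaches $0$, and $\ip{p^-}V<0$ up to and including that time. It is followed by a moving arc with the same label.
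\item[(iv)] Only the last arc has label $0$. The limit $X(\infty)$ satisfies $\ip p{X(\infty)}<0$ for all $p\in\mathcal P\setminus\{0\}$.
\end{itemize}
\end{defn}

Every bounded arc ends at a simple zero of $\ip{p-p^-}{X}$ or of $\ip pV$, and the other conditions are strict. By the implicit function theorem, regularity persists under small changes of $\gamma$ and of the nonzero labels. Likewise, the part of a path after an interior time of a moving arc remains regular under small changes of the state at that time. The switching states and the limit vary continuously. We refer to these facts as \emph{stability}.

\begin{lemma}\label{lem:shadow}
Let $(X,V)$ be a regular path. For real $n>0$, run \MNAG{} with $s=1$ from $X(0)$ on the Moreau envelope $f_n$ of $n^{-2}h$. Then $x_k-X(k/n)\to0$ as $n\to\infty$, uniformly for bounded $k/n$.
\end{lemma}

\begin{proof}
Constants here may depend on the path and on the bound for $k/n$. We have $|f_n-n^{-2}h|\le Cn^{-4}$ and $\|\nabla f_n\|\le Cn^{-2}$. Both coefficients in~\eqref{eq:friction} lie in $[0,1]$, so $\|d_k\|\le C(k+1)n^{-2}$. Thus any single step changes $(x_k,nv_k)$ by $O(1/n)$.

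Call $x$ \emph{clear for $p$} if $\ip{p-p'}{x}\ge2n^{-2}\max_{q\in\mathcal P}\|q\|^2$ for all $p'\in\mathcal P\setminus\{p\}$. By Lemma~\ref{lem:interp}, at such a point
\[
f_n(x)=n^{-2}\ip px-\tfrac12n^{-4}\|p\|^2,\qquad\nabla f_n(x)=n^{-2}p .
\]
Say that step $k$ has \emph{type $p$} if $\nabla f_n(y_k)=n^{-2}p$ and the step is accepted exactly when $\ip p{d_k}\le0$. This holds whenever $x_k,y_k,z_k$ are clear for $p$. By~\eqref{eq:friction}, accepted and rejected steps of type $p$ are consistent one-step schemes, with mesh $1/n$, for the two linear systems in~\eqref{eq:ode} in the variables $(x_k,nv_k)$. They therefore converge on compact subintervals of $(0,\infty)$.

On the first arc all steps are accepted, and $d_k=-\theta_kn^{-2}p$ with $\theta_k=(1-\gamma/k+O(k^{-2}))\theta_{k-1}+1$. Hence $\theta_k\sim k/(\gamma+1)$, in agreement with $V(t)=-tp/(\gamma+1)$.

Suppose that convergence holds up to a switch from $p^-$ to $p$. Consider the steps from the first one at which $x_k,y_k,z_k$ are not all clear for $p^-$. Fix a small neighborhood of the switching state and of the following frozen arc, if there is one. While $(x_k,nv_k)$ stays in it, all other vectors are inactive by a fixed margin, and
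\[
\ip{p^-}{d_k}\le-c/n,\qquad\ip{p-p^-}{d_k}\ge c/n,\qquad\ip{p-p^-}{v_k}\ge0 .
\]
Initially $\ip{p-p^-}{x_k}\ge-C/n$. So after $O(1)$ accepted steps, all three points are clear for $p$. At any rejected step,
\[
h(z_k)\ge h(x_k)-Cn^{-2}\ge\ip{p^-}{z_k}+c/n-Cn^{-2}.
\]
Thus $z_k$ and $y_k$ are clear for $p$, and convexity gives $0<f_n(z_k)-f_n(x_k)\le n^{-2}\ip p{d_k}$. Hence all but $O(1)$ of the steps have type $p$.

A step of type $p$ satisfies $\ip p{d_k}=\theta\ip p{d_{k-1}}-n^{-2}\|p\|^2$ for some $\theta\in[0,1]$. An exceptional step changes this relation by $O(n^{-2})$. Therefore, once $\ip p{d_k}\le0$, only $O(1)$ more rejections occur. Apart from $O(1)$ steps, the method thus rejects until $\ip p{d_k}\le0$ and accepts afterwards, always with gradient $n^{-2}p$. The exceptional steps do not affect the limit. Convergence of the two schemes keeps the state in the chosen neighborhood until the path is inside its next moving arc. From there the points are clear for $p$ until the next switch. The end times of the arcs converge because the corresponding zeros are simple. Induction over the arcs completes the proof.
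\end{proof}

\subsection{Paths that move away from the minimizer}

\begin{lemma}\label{lem:planar}
Let $1<\alpha<3$. For all $\gamma$ close enough to $3$, there is a regular path $\zeta$ in $\R^2$, with $\mathcal P=\{0,p_1,p_2\}$, such that
\[
1=\|\zeta(0)\|<\|\zeta(\infty)\|<2,\qquad\ip{p_1}{\zeta(0)}>\ip{p_2}{\zeta(0)}>0 .
\]
Its first arc extends beyond $t=\frac12$, and the unit direction $\nu_0$ of its last arc satisfies $\ip{p_i}{\nu_0}<0$ for $i=1,2$.
\end{lemma}

\begin{proof}
By stability it suffices to treat $\gamma=3$. We can normalize $\|\zeta(0)\|$ at the end, by scaling the path and the labels together. Take unit vectors with $\ip{p_1}{p_2}=-\eta$, where $\eta>0$ is small, and let $\ip{p_1}{\zeta_1}=\ip{p_2}{\zeta_1}=\frac16$. The first arc is $\zeta(t)=\zeta_1+(1-t^2)p_1/8$ for $0\le t\le1$. At its end $\ip{p_2}V=\eta/4>0$. A frozen arc follows, on which
\[
t^\alpha V=-\frac{p_1}4-\frac{t^{\alpha+1}-1}{\alpha+1}\,p_2 .
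\]
It ends at $t_\eta=1+\eta/4+O(\eta^2)$, where $t_\eta^\alpha V=-(p_1+\eta p_2)/4$. We have $\ip{p_1}V<0$ throughout.

To follow the rest of the path, first take $\eta=0$ and write $\tau=t^2$. As long as $h>0$, the solution after $t=1$ is
\[
\ip{p_1+p_2}{\zeta}=\frac13-\frac{\tau-1}8,\qquad
\ip{p_2-p_1}{\zeta}=(-1)^i\,\frac{(\tau-i)(\tau-i-1)}{8\tau}\quad(i\le\tau\le i+1).
\]
Since $(t^3V)'=-t^3p$, both $\ip{p_1}V$ and $\ip{p_2}V$ are negative for $t>1$. The switches at $\tau=2$ and $\tau=3$ therefore lead to moving arcs. The first expression equals $\frac1{12}$ at $\tau=3$ and $-\frac1{24}$ at $\tau=4$. So the path switches from $p_2$ to $0$ at some $\tau\in(3,4)$, and (iv) holds. By stability, the path is regular for small $\eta>0$, and $\ip{p_i}{\nu_0}<0$.

Consider the energy $E=t^2h(\zeta)+\frac12\|tV+2\zeta\|^2$ of~\cite{SBC16}. On a moving arc, $(tV+2\zeta)'=-tp$ and $h(\zeta)=\ip p\zeta$, so $E$ is constant. It equals $2\|\zeta(0)\|^2$ on the first arc and $2\|\zeta(\infty)\|^2$ on the last. Across the frozen arc,
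\[
E(t_\eta)-E(1)=\frac{t_\eta^2-1}6+\frac{(1-\eta^2)t_\eta^{2-2\alpha}-1}{32}-\frac{(1+\eta)t_\eta^{1-\alpha}-1}{12}
=\frac{\alpha-1}{192}\,\eta+O(\eta^2).
\]
Hence $1<\|\zeta(\infty)\|/\|\zeta(0)\|<2$ for small $\eta>0$.
\end{proof}

Fix such a $\gamma$ and $\zeta$. The last arc of any regular path has the form $X(t)=\xi-\rho t^{1-\gamma}\nu$, with $\rho>0$ and $\|\nu\|=1$. Write $\hat\xi=\xi/\|\xi\|$. We call the path \emph{extendable} if there is a vector $e$ with
\begin{equation}\label{eq:ext}
\|e\|\le1,\qquad\ip pe\le0\ \ (p\in\mathcal P),\qquad\ip e{\hat\xi}<\tfrac12,\qquad\ip{\hat\xi-e}{\nu}<0 .
\end{equation}
Appending a large constant third coordinate to $\zeta$ gives an extendable path, with $e=(\nu_0,0)$.

\begin{lemma}\label{lem:extend}
There is $\kappa>0$, depending only on the planar path and its labels, with the following property. For every extendable path in $\R^d$ with limit $\xi$, there is an extendable path $X'$ in $\R^{d+2}$, for a new function $h'$, with the same initial point and
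\[
\|X'(\infty)\|^2\ge(1+\kappa)\|\xi\|^2,\qquad t^2h'(X'(t))\ge\kappa\|\xi\|^2\quad\text{for some }t>0 .
\]
\end{lemma}

\begin{proof}
(1) \textbf{A tilted copy of $\zeta$.} Fix $\varepsilon\in(0,\frac1{12})$ with $\ip{p_i}{\nu_0}+2\varepsilon\|p_i\|<0$ for $i=1,2$. Put $m=\varepsilon(\hat\xi-e)$ and $\beta=\ip m\xi$. Then
\[
\|m\|\le2\varepsilon,\qquad\tfrac12\varepsilon\|\xi\|<\beta\le2\varepsilon\|\xi\|,\qquad\ip m\nu<0 .
\]
Let $\mathbf e_{d+1},\mathbf e_{d+2}$ be the new coordinate vectors. Let $Q:\R^2\to\R^{d+2}$ be a linear isometry that sends $\zeta(0)$ to $m+\sqrt{1-\|m\|^2}\,\mathbf e_{d+1}$ and a unit vector orthogonal to $\zeta(0)$ to $\mathbf e_{d+2}$. Then $Q^\top x=\ip mx\zeta(0)$ for $x\in\R^d$. Define
\[
Y(t)=\xi+\beta Q\big(\zeta(t)-\zeta(0)\big).
\]
We have $Q^\top Y=\beta\zeta$, and therefore
\begin{equation}\label{eq:gain}
\|Y(\infty)\|^2=\|\xi\|^2+\beta^2\big(\|\zeta(\infty)\|^2-1\big).
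\end{equation}
The velocity of $\zeta$ is a nonnegative combination of $-p_1$ and $-p_2$. So $\omega(t)=1-\ip{\zeta(t)}{\zeta(0)}$ is nondecreasing and lies in $[0,3]$. The $\R^d$-component of $Y$ is
\[
\big(1-\varepsilon\beta\omega/\|\xi\|\big)\,\xi+\varepsilon\beta\omega\,e,
\]
and its first coefficient is at least $1-6\varepsilon^2>0$. By (iv) and~\eqref{eq:ext}, every old nonzero label $p$ satisfies $\ip p{Y(t)}<0$ for $0\le t\le\infty$.

\smallskip\noindent(2) \textbf{Joining the paths.} Add the labels $p_i'=\sigma^2\beta Qp_i$, $i=1,2$, and let $\sigma\downarrow0$. The old path is unchanged until just before its last switch, since $h$ is positive and nonincreasing along it up to that switch. On the old last arc, including its endpoints, $\ip mX\ge\beta>0$. Thus $Q^\top X$ is a positive multiple of $\zeta(0)$. In a neighborhood of that arc, independent of $\sigma$, the label $p_1'$ therefore strictly dominates $p_2'$ and $0$.

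The last switch is consequently replaced by a nearby switch to $p_1'$. At this switch $\ip{p_1'}V<0$, because $\ip m\nu<0$. The next arc is moving, and it has the form
\[
X'(t)=\xi_\sigma-t^{1-\gamma}\nu_\sigma-\frac{t^2}{2\gamma+2}\,p_1',\qquad\xi_\sigma\to\xi,\quad\nu_\sigma\to\rho\nu .
\]
Up to time $\sigma^{-1/2}$, it is uniformly close to the old last arc. From then until time $1/(2\sigma)$, it is uniformly close to $Y(\sigma t)$. So $p_1'$ is the only active label after the switch; just after the switch this follows from the strict inequality in (ii).

The systems~\eqref{eq:ode} are invariant under replacing $(t,V,p)$ by $(\sigma t,V/\sigma,p/\sigma^2)$. In these variables, the state at time $\frac12$ converges to that of $Y$, since $\gamma>1$. By (1), the old nonzero labels are inactive near $Y$. Stability now shows that $X'$ is regular for small $\sigma$. Its limit tends to $Y(\infty)$, and its final direction tends to $Q\nu_0$. At $t=1/(2\sigma)$,
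\[
t^2h'(X'(t))\to\tfrac14\beta^2\ip{p_1}{\zeta(\tfrac12)}>0 .
\]
Together with~\eqref{eq:gain} and $\beta>\frac12\varepsilon\|\xi\|$, this proves both inequalities for a suitable $\kappa$.

\smallskip\noindent(3) \textbf{Extendability.} Let $e'$ be the projection of $Q\nu_0$ onto the two new coordinates, so that $\|e'-Q\nu_0\|\le2\varepsilon$. It is orthogonal to the old labels, and $\ip{Qp_i}{e'}<0$ by the choice of $\varepsilon$. The unit vector $\hat Y=Y(\infty)/\|Y(\infty)\|$ satisfies $|\ip{\hat Y}{Q\nu_0}|\le2\beta/\|\xi\|\le4\varepsilon$. Hence
\[
\ip{e'}{\hat Y}\le6\varepsilon<\tfrac12,\qquad\ip{\hat Y-e'}{Q\nu_0}\le6\varepsilon-1<0 .
\]
These strict inequalities persist for $X'$ when $\sigma$ is small, which gives~\eqref{eq:ext}.
\end{proof}

\subsection{Uniqueness of the Beck--Teboulle rule}

\begin{theorem}\label{thm:rigid}
For every $\alpha\in(1,3)$ there is $\delta(\alpha)>0$ such that
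\[
\lim_{N\to\infty}N^2\,\W_N(\alpha,r)=\infty\qquad\text{whenever } r>0\text{ and }|\alpha+r-3|<\delta(\alpha).
\]
\end{theorem}

\begin{proof}
Choose $\delta(\alpha)$ by Lemma~\ref{lem:planar}, and let $\Lambda>0$. Applying Lemma~\ref{lem:extend} finitely many times, we obtain a regular path and a time $t>0$ with $t^2h(X(t))\ge\Lambda\|X(0)\|^2$. Use Lemma~\ref{lem:shadow} with $n=N/t$. The function $f_n\in\mathcal F^1_1$ has minimum $f_n(0)=0$, and
\[
N^2f_n(x_N)=t^2h(x_N)+O(N^{-2})\longrightarrow t^2h(X(t)).
\]
Thus $\liminf_N N^2\W_N\ge\Lambda$, and $\Lambda$ was arbitrary.
\end{proof}

Theorems~\ref{thm:upper-large},~\ref{thm:lower} and~\ref{thm:rigid}, with Remark~\ref{rem:nag}, give the following conclusion.

\begin{corollary}
Let $\alpha,r>0$ and $\alpha+r=3$. Then \NAG{} has a worst-case $O(1/N^2)$ guarantee for every such pair, whereas $\W_N(\alpha,r)=O(1/N^2)$ if and only if $(\alpha,r)=(1,2)$.
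\end{corollary}

\section{Conclusion and future work}\label{sec:conclusion}

For $\alpha\le1$ and $r\ge1+\alpha$, the rate $O(1/k^{2\alpha})$ of Fu and Shi holds on all convex problems with a minimizer, and it is exact for the monotone methods at $s=1/L$. Increasing $r$ cannot improve the exponent, because $r$ does not damp the momentum during rejected steps. For $\alpha\ge1$ and $r\ge2$, the exact order is $1/k^2$. At the classical friction $\alpha+r=3$, changing $\alpha=1$ in either direction destroys the dimension-free $O(1/k^2)$ guarantee.

Three questions remain. We have not determined the order of $\W_N$ when $\alpha<1$ and $r<1+\alpha$. For $1<\alpha<3$, acceleration fails near $r=3-\alpha$ and holds for $r\ge2$, but we do not know where the transition lies. Finally, Theorem~\ref{thm:rigid} gives no rate for the growth of $N^2\W_N$, and we do not know whether this loss is polynomial or whether it occurs in a fixed dimension.

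\begin{thebibliography}{99}\small
\bibitem{AC18} H. Attouch and A. Cabot. Convergence rates of inertial forward-backward algorithms. \emph{SIAM J. Optim.}, 28(1):849--874, 2018.
\bibitem{BCL23} C. Bao, L. Chen and J. Li. The global R-linear convergence of Nesterov's accelerated gradient method with unknown strongly convex parameter. arXiv:2308.14080, 2023.
\bibitem{BCLS26} C. Bao, L. Chen, J. Li and D. Sun. On the nonoccurrence of gradient restart in Nesterov accelerated gradient method. arXiv:2610.26546, 2026.
\bibitem{BBW18} H. H. Bauschke, M. N. Bui and X. Wang. Applying FISTA to optimization problems (with or) without minimizers. arXiv:1811.09313, 2018.
\bibitem{BT09a} A. Beck and M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. \emph{SIAM J. Imaging Sci.}, 2(1):183--202, 2009.
\bibitem{BT09b} A. Beck and M. Teboulle. Fast gradient-based algorithms for constrained total variation image denoising and deblurring problems. \emph{IEEE Trans. Image Process.}, 18(11):2419--2434, 2009.
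\bibitem{DT14} Y. Drori and M. Teboulle. Performance of first-order methods for smooth convex minimization: a novel approach. \emph{Math. Program.}, 145:451--482, 2014.
\bibitem{FS24} M. Fu and B. Shi. Lyapunov analysis for monotonically forward-backward accelerated algorithms. Preprint, 2024.
\bibitem{FS25} M. Fu and B. Shi. A family of controllable momentum coefficients for forward-backward accelerated algorithms. arXiv:2501.10051, 2025.
\bibitem{LSY24} B. Li, B. Shi and Y.-X. Yuan. Linear convergence of forward-backward accelerated algorithms without knowledge of the modulus of strong convexity. \emph{SIAM J. Optim.}, 34(2), 2024.
\bibitem{Nes83} Y. Nesterov. A method of solving a convex programming problem with convergence rate $O(1/k^2)$. \emph{Soviet Math. Dokl.}, 27:372--376, 1983.
\bibitem{Non26} \emph{Nonconvergent Nesterov trajectories for smooth convex objectives}. arXiv:2612.36924, 2026.
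\bibitem{SBC16} W. Su, S. Boyd and E. J. Cand\`es. A differential equation for modeling Nesterov's accelerated gradient method: theory and insights. \emph{J. Mach. Learn. Res.}, 17(153):1--43, 2016.
\bibitem{THG17} A. B. Taylor, J. M. Hendrickx and F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. \emph{Math. Program.}, 161:307--345, 2017.
\bibitem{WP25} Z. Wang and J. Peypouquet. Convergence rate analysis for monotone accelerated proximal gradient method. arXiv:2507.00939, 2025.
\bibitem{Yang26} Y. Yang, X. Dai, W. Deng, Y. Shi, F. Xu and T. Wu. No universal remainder rate for Chambolle--Dossal acceleration. arXiv:2609.31557, 2026.
\end{thebibliography}
\end{document}
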